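# Fixed-Size Transformers Can Approximate Every Finite-State Language Model at All Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-depth transformers are believed unable to simulate general finite automata, and known constructions for hidden Markov models need more layers as the text grows. We show that this obstacle disappears when automata are treated as language models (LMs) and compared in KL divergence. For every finite-state LM there is one soft attention transformer whose divergence from it, *summed over an infinite text*, is finite. Padding the input with enough beginning-of-string symbols makes this sum arbitrarily small. The depth is an absolute constant, the size is polynomial in the numbers of states and symbols, and the only positional encoding is the position index. We assume nothing about determinism, solvability, positivity, or mixing. Short memory alone does not explain the result: some LMs with exponentially fading memory force almost linear divergence on every fixed transformer.

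## 1 Introduction

Svete and Cotterell (2024) argued that transformer LMs should be studied as probability distributions and not as recognizers, and asked which distributions they can represent. They proved that hard and sparse attention transformers of fixed size represent every $n$-gram LM. They left open both the treatment of soft attention on arbitrarily long strings and the extension to richer classes of LMs.

The natural next class consists of the finite-state LMs: probabilistic finite automata and hidden Markov models (HMMs). Here the known results involve a trade-off. Automata can be simulated on strings of length $T$ with depth about $\log T$ (Liu et al., 2023; Hu et al., 2024; Rizvi-Martel et al., 2024), so no single such network serves all lengths. Alternatively, an HMM can be replaced by an $n$-gram LM (Sharan et al., 2018), but the total error then grows linearly with $T$. Constant-depth simulation on all strings is impossible unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Merrill et al., 2024).

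We show that language modeling is not subject to this trade-off. One transformer of constant depth and polynomial size matches any given finite-state LM with bounded total error over an infinite text (Theorem 3.1). The construction uses the earlier positions of the text as a parallel computer whose size grows with the text. We also prove that no such theorem holds for general LMs with exponentially fading memory (Theorem 4.1).

## 2 Preliminaries

Let $\Sigma$ be an alphabet. We describe an LM by its prefix probabilities. These form a function $p\colon\Sigma^*\to[0,1]$ that equals $1$ on the empty string and satisfies $\sum_{a\in\Sigma}p(ya)=p(y)$. For $p(y)>0$, write $p_y(w)=p(w\mid y)=p(yw)/p(y)$.

Such a function defines a distribution over infinite texts. An LM over finite strings is the special case in which $\Sigma$ contains a symbol EOS that repeats forever once generated.

**Definition 2.1.** The divergence of $q$ from $p$ over $T$ symbols is

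$$\mathrm{KL}_T(p\,\|\,q)=\sum_{|y|<T}p(y)\,\mathrm{KL}\big(p(\cdot\mid y)\,\|\,q(\cdot\mid y)\big).$$

The **total divergence** is $\mathrm{KL}(p\,\|\,q)=\sup_T\mathrm{KL}_T(p\,\|\,q)$.

This is the expected excess log-loss on the whole text, with no division by its length. It vanishes exactly when the two LMs are weakly equivalent, that is, equal as distributions. If it is at most $\varepsilon$, then by Pinsker's inequality no test distinguishes an infinite sample of $p$ from one of $q$ with advantage above $\sqrt{\varepsilon/2}$.

**Theorem 2.1 (Informal).** *Every finite-state LM is within arbitrarily small total divergence of a fixed-size soft attention transformer LM.*

### 2.1 An Aside about State Tracking

Consider an LM with states $1,\dots,5$ whose symbols are the permutations of the states. In state $i$, it gives weight $2$ to each permutation that fixes $i$ and weight $1$ to the others. It samples a permutation in proportion to these weights and applies it to the state.

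The next-symbol distribution identifies the state, and computing the state on all strings is $\mathsf{NC}^1$-hard (Barrington, 1989). Constant-depth transformers can be evaluated accurately in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Chiang, 2025). So, unless the two non-uniform classes coincide, every such transformer makes a constant error on some strings.

Theorem 2.1 nevertheless applies to this LM. The errors can be confined to prefixes so unlikely that an infinite sample probably never contains one.

### 2.2 Language Modeling with Finitely Many States

**Definition 2.2.** The **rank** of $p$ is the dimension of the linear span of the functions $p_y$. We call $p$ **finite-state** if its rank is finite.

An HMM or probabilistic automaton with $d$ states has rank at most $d$, counting an absorbing state for EOS if there is one. The definition also covers $n$-gram LMs and LMs defined by automata with arbitrary real weights, including negative ones.

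### 2.3 Transformer Language Models

Let $\underline\Sigma=\Sigma\cup\{\mathrm{BOS}\}$. The input is a string $y_0\cdots y_t$ over $\underline\Sigma$.

**Definition 2.3.** A **transformer** initializes position $j$ with a vector $\mathbf x_j$ consisting of the one-hot encoding of $y_j$, the numbers $1$ and $j$, and zeros. Each **layer** first adds to $\mathbf x_t$ the outputs of finitely many attention heads, each of the form

$$\sum_{j\le t}\frac{\exp\langle \mathbf Q\mathbf x_t,\mathbf K\mathbf x_j\rangle}{\sum_{i\le t}\exp\langle \mathbf Q\mathbf x_t,\mathbf K\mathbf x_i\rangle}\,\mathbf V\mathbf x_j .$$

It then applies a gated feed-forward map (Shazeer, 2020),

$$\mathbf x\mapsto \mathbf x+\mathbf W_3\big(\mathrm{ReLU}(\mathbf W_1\mathbf x)\odot \mathbf W_2\mathbf x\big).$$

**Definition 2.4.** For a padding length $P\ge1$, the **transformer LM** $q_P$ has conditionals $q_P(\cdot\mid y)=\mathrm{softmax}(\mathbf E\mathbf x)$. Here $\mathbf x$ is the final vector at the last position of $\mathrm{BOS}^Py$.

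No parameter depends on the length of the text, and the model generates no auxiliary tokens.

## 3 Soft Attention Transformer LMs

**Theorem 3.1.** *There is an absolute constant $L$ with the following property. For every LM $p$ of rank $d$, there are a transformer with $L$ layers and $\mathrm{poly}(d,|\Sigma|)$ parameters and a constant $C_p$ such that*

$$\mathrm{KL}(p\,\|\,q_P)\le \frac{C_p}{P}\qquad\text{for every }P\ge1 .$$

*Proof intuition.* The probabilities of $p$ are given by products of $d\times d$ matrices, one per symbol. On text drawn from $p$, predicting from only the last $n$ symbols has expected error $O(\rho^n)$ for some $\rho<1$. It therefore suffices to act at position $t$ as an $n$-gram LM whose order grows faster than $\log t$.

Such an LM has superpolynomially many histories, while a fixed network does a bounded amount of arithmetic at each position. We spread the work across positions. A matrix product is a sum over paths, and the logarithm of a path's weight is a sum over its steps. Giving one position to each pair of a path and a step reduces a matrix product to two rounds of summation.

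We use this device twice.

1. Early positions read their own indices as codes of strings and paths. Together they build a table of the matrix products of *all* strings of length $\Theta(\log t)$. A later position converts a segment of the text into a number and uses it as an address in the table.
2. Recent positions cooperate to multiply $\Theta(\log\log t)$ table entries.

The resulting window has length $\Theta(\log t\log\log t)$. This is eventually long enough for every $\rho$, which is why the size of the network does not depend on $\rho$. The expected divergence at position $t$ is $O(t^{-2})$. Appendix B gives the full proof. ∎

The proof also shows that the model recovers from any prompt of positive probability. Conditional on such a prompt, the $O(t^{-2})$ bound still holds once the prompt has left the window, with a constant independent of the prompt.

Padding can be exchanged for width. The same simple device settles, for our architecture, a conjecture of Svete and Cotterell (2024) on LMs of finite average length.

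**Corollary 3.2.** *Let $\varepsilon>0$.*

*(a) For every finite-state LM $p$, some transformer with $L+2$ layers has $\mathrm{KL}(p\,\|\,q_1)\le\varepsilon$.*

*(b) For every distribution over finite strings with finite expected length, some transformer LM, stopped at its first EOS, has divergence at most $\varepsilon$ from it.*

## 4 LMs with Fading Memory

One might expect Theorem 3.1 to hold for every LM that $n$-gram LMs approximate exponentially well. It does not, even if the positional encoding may be tailored to the LM.

**Theorem 4.1.** *For every $\delta>0$, there are $\rho<1$ and an LM $p$ over $\{0,1\}$, with all conditionals in $[1/4,3/4]$, such that:*

1. *$|p(1\mid y)-p(1\mid y')|\le\rho^n$ whenever $y$ and $y'$ share their last $n$ symbols.*
2. *Every transformer LM $q_P$ has $\mathrm{KL}_T(p\,\|\,q_P)\ge T^{1-\delta}$ for all large $T$.*

*The second claim holds for arbitrary vector-valued positional encodings of polynomial growth.*

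*Proof intuition.* Let each suffix of length $n$ shift the next-symbol probability by a random sign times a quantity of order $\rho^n$. On $T$ symbols, a fixed architecture and its positional encodings are accurately described by $O(T\log T)$ bits. This is too few to store the $T^2$ signs at $n\approx2\log_2T$. Appendix C gives the full proof. ∎

## 5 Space Complexity

**Parameters.** The architecture in Theorem 3.1 depends only on $d$ and $|\Sigma|$. The LM enters through $|\Sigma|+1$ matrices in $[-1,1]^{d\times d}$. Every weight is either fixed or an affine function of their entries. In particular, the size is independent of the text length, the target accuracy, and the mixing time.

**Precision.** Logarithmic precision suffices, as we prove in Appendix C.

**Proposition 5.1.** *Fix an LM, a transformer, and a padding length. Rounding the weights and sublayer outputs to $O(\log T)$ bits changes $\mathrm{KL}_T$ by at most $1/T$.*

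## 6 Discussion and Related Work

**Simulating automata.** Liu et al. (2023) simulate deterministic automata in logarithmic depth, and solvable ones in depth independent of the length. Hu et al. (2024) and Rizvi-Martel et al. (2024) give logarithmic-depth constructions for HMMs and weighted automata. These works aim to reproduce states or state vectors. Theorem 3.1 reproduces the distribution of the text, and in return needs neither growing size nor solvability.

**Probabilistic representational capacity.** Svete and Cotterell (2024) obtain exact representations of $n$-gram LMs. Yang et al. (2025) show that unique hard attention transformer LMs correspond to counter-free deterministic automata. Yang et al. (2026) use circuit depth to exhibit an HMM that transformers cannot approximate under a semi-divergence that they introduce. By Theorem 3.1, there is no such example for total KL divergence in our architecture.

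**Finite windows.** Sharan et al. (2018) show that a window of length $n$ predicts a $d$-state HMM with average divergence at most $(\log d)/n$. Akman et al. (2026) relate the prediction error of transformers to finite-memory approximation. A fixed window cannot give finite total divergence for a stationary LM that is not itself an $n$-gram LM, because its conditional entropy exceeds the entropy rate.

Exponential rates for growing windows were proved under positivity by Birch (1962) and under path-mergeability by Travers (2014). We need an unconditional version, Lemma B.2. Its proof adapts the martingale and exterior-power argument of Benoist et al. (2019). Theorem 4.1 shows that such a rate is not sufficient for our result.

**Sources of the construction.** Storing the history in the digits of one number follows the single-head construction of Svete and Cotterell (2024). Lookup with quadratic scores appears in Barceló et al. (2024) and, for soft attention, in Yang et al. (2024). Tabulating short products and enumerating intermediate states go back to Arlazarov et al. (1970) and Nepomnjaščiĭ (1970). Merrill and Sabharwal (2025) use polynomially many padding tokens as parallel processors. Here the positions of the text itself play that role, and the padding is independent of the length.

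## 7 Conclusion

Soft attention transformers of one fixed depth approximate all finite-state LMs with bounded total divergence, using polynomially many parameters. This includes LMs whose states they cannot track on all strings, unless $\mathsf{TC}^0=\mathsf{NC}^1$. Passing from recognition to language modeling therefore changes the answer for the finite-state class.

## Limitations

The result is an approximation on the LM's own distribution. Section 2.1 explains why exact equivalence should not be expected. The constant $C_p$ is not explicit, and the padding needed for a small error may be enormous when $p$ forgets slowly.

We use gated feed-forward maps, an unbounded positional encoding, and no layer normalization. Some unbounded or non-Lipschitz ingredient is needed, since otherwise the influence of every symbol but the last vanishes (Hahn, 2020). We have not optimized $L$, and we make no claim about learning.

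## References

- K. Akman, J. F. Starosta, N. Saldi, and S. Yüksel. 2026. When can optimally trained transformers achieve near-lossless token prediction for non-Markovian data? arXiv:2610.41038.
- V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradžev. 1970. On economical construction of the transitive closure of a directed graph. *Soviet Math. Doklady*.
- B. Awerbuch and R. Kleinberg. 2008. Online linear optimization and adaptive routing. *JCSS*.
- P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. *ICLR*.
- D. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*.
- T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini. 2019. Invariant measure for quantum trajectories. *Probab. Theory Related Fields*.
- J. Birch. 1962. Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.*
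- D. Chiang. 2025. Transformers in uniform TC⁰. *TMLR*.
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*.
- J. Hu, Q. Liu, and C. Jin. 2024. On limitation of transformer for learning HMMs. arXiv:2406.04089.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. 2023. Transformers learn shortcuts to automata. *ICLR*.
- W. Merrill, J. Petty, and A. Sabharwal. 2024. The illusion of state in state-space models. *ICML*.
- W. Merrill and A. Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*.
- W. Merrill and A. Sabharwal. 2025. Exact expressive power of transformers with padding. *NeurIPS*.
- V. Nepomnjaščiĭ. 1970. Rudimentary predicates and Turing calculations. *Soviet Math. Doklady*.
- M. Rizvi-Martel, M. Lizaire, C. Lacroce, and G. Rabusseau. 2024. Simulating weighted automata over sequences and trees with transformers. *AISTATS*.
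- V. Sharan, S. Kakade, P. Liang, and G. Valiant. 2018. Prediction with a short memory. *STOC*.
- N. Shazeer. 2020. GLU variants improve transformer. arXiv:2002.05202.
- A. Svete and R. Cotterell. 2024. Transformers can represent $n$-gram language models. *NAACL*. arXiv:2404.14994.
- N. Travers. 2014. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Process. Appl.* arXiv:1211.6181.
- A. Yang, L. Strobl, D. Chiang, and D. Angluin. 2024. Simulating hard attention using soft attention. arXiv:2412.09925.
- A. Yang, A. Svete, J. Li, A. W. Lin, J. Rawski, R. Cotterell, and D. Chiang. 2025. Probability distributions computed by autoregressive transformers. arXiv:2510.27118.
- H. Yang, Z.-Q. J. Xu, F. Xiong, and W. E. 2026. A first-principles theory of slow thinking and active perception. arXiv:2607.08196.

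## A Modelling Assumptions

| Result | Positional encoding | Attention | Size | Padding |
|---|---|---|---|---|
| Theorem 3.1 | $1,t$ | soft, causal | $L$ layers, $\mathrm{poly}(d,\lvert\Sigma\rvert)$ parameters | any $P\ge1$ |
| Corollary 3.2(a) | $1,t$ | soft, causal | $L+2$ layers, width depending on $p$ and $\varepsilon$ | $P=1$ |
| Theorem 4.1 | any of polynomial growth | soft, causal | any fixed size | any fixed $P$ |

## B Proofs: Finite-State LMs

Section B.1 reduces prediction to a matrix product over a window. Sections B.2–B.4 compute that product, and Section B.5 bounds the divergence.

We write $[\cdot]$ for an indicator, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|_1$ for the sum of the absolute values of all entries. For matrices indexed by symbols, $A_{a_1\cdots a_n}=A_{a_1}\cdots A_{a_n}$.

### B.1 Prediction from a Window

**Lemma B.1.** *Let $p$ have rank $d$. There are matrices $A_a\in[-1,1]^{d\times d}$, $a\in\underline\Sigma$, such that $g(w)=\frac1d\mathbf 1^\top A_w\mathbf 1$ has the following properties.*

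1. *On $\Sigma^*$, $g$ is an LM, and $p_y(w)\le d\,g(w)$ whenever $p(y)>0$.*
2. *$g(\mathrm{BOS}^kw)=p(w)$ for $k\ge1$ and $w\in\Sigma^*$.*
3. *$\|A_w\|_1\le d^2g(w)$ for $w\in\mathrm{BOS}^*\Sigma^*$.*

*Proof.* Let $\mathcal V$ be the span of the functions $p_y$, and let $\mathcal C$ be the closure of the set of these functions in $\mathcal V$. Evaluations at strings span the dual of $\mathcal V$ and are bounded on $\mathcal C$, so $\mathcal C$ is compact. Its elements are LMs. By continuity, if $\mu\in\mathcal C$ and $\mu(w)>0$, then $\mu_w\in\mathcal C$.

Choose $\mu_1,\dots,\mu_d\in\mathcal C$ whose determinant has the largest absolute value. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every element of $\mathcal C$ has coordinates in $[-1,1]$ in this basis. Hence, for $\mu\in\mathcal C$,

$$\text{the coordinates of } z\mapsto\mu(wz)\text{ are at most }\mu(w)\text{ in absolute value.}\tag{1}$$

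Let $m(w)=(\mu_1(w),\dots,\mu_d(w))^\top$. For $a\in\Sigma$, define $A_a$ by $m(az)=A_am(z)$ for all $z$. Then $m(wz)=A_wm(z)$ and $m(w)=A_w\mathbf 1$. By (1), the entries of row $i$ of $A_w$ are bounded in absolute value by $\mu_i(w)\le1$. Moreover, $g=\frac1d\sum_i\mu_i$ on $\Sigma^*$. This gives item 1, and item 3 for $w\in\Sigma^*$.

Let $\mathbf c$ be the coordinate vector of $p$ and put $A_{\mathrm{BOS}}=\mathbf 1\mathbf c^\top$. Evaluation at the empty string gives $\mathbf c^\top\mathbf 1=1$. So for $k\ge1$, every row of $A_{\mathrm{BOS}^kw}$ equals $\mathbf c^\top A_w$, the coordinate vector of $z\mapsto p(wz)$. Its entries sum to $p(w)$, which gives item 2. Applying (1) gives the rest of item 3. ∎

**Lemma B.2.** *There are $C$ and $\rho<1$ such that, for all $n$ and all $y$ with $p(y)>0$,*

$$\sum_{w\in\Sigma^n}p_y(w)\,\big\|p(\cdot\mid yw)-g(\cdot\mid w)\big\|_1\le C\rho^n .$$

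*Proof.* Use Euclidean and operator norms, and define

$$f(n)=\sum_{w\in\Sigma^n}\|{\wedge^2}A_w\|^{1/2}.$$

The exterior square is multiplicative, so $f(n+n')\le f(n)f(n')$. Thus $f$ decays exponentially as soon as it tends to zero. We now show that it does.

For $g(w)>0$, let $\pi(w)=m(w)/(d\,g(w))$, a probability vector. Along a text drawn from $g$, its values $\pi_n$ form a bounded martingale and therefore converge in $L^1$. Set $\delta_z(w)=g(wz)\|\pi(wz)-\pi(w)\|$, with $\delta_z(w)=0$ if $g(wz)=0$. For fixed $z$,

$$\sum_{w\in\Sigma^n}\delta_z(w)\le\mathbb E\|\pi_{n+|z|}-\pi_n\|\longrightarrow0 .\tag{2}$$

Choose strings $z_1,\dots,z_d$ such that the vectors $m(z_i)$ form a basis. Probability vectors satisfy $\|\pi\wedge\pi'\|\le\|\pi-\pi'\|$. Since $g(wz)\le g(w)$, it follows that

$$\big\|({\wedge^2}A_w)(m(z_i)\wedge m(z_j))\big\|=\|m(wz_i)\wedge m(wz_j)\|\le d^2g(w)\big(\delta_{z_i}(w)+\delta_{z_j}(w)\big).$$

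The vectors $m(z_i)\wedge m(z_j)$ span the exterior square. Hence $\|{\wedge^2}A_w\|\le C_1g(w)\sum_i\delta_{z_i}(w)$. Cauchy–Schwarz and (2) give $f(n)\to0$.

Now let $\mathbf c\in[-1,1]^d$ be the coordinate vector of $p_y$. For $a\in\Sigma$, put

$$\Delta=p_y(wa)g(w)-p_y(w)g(wa)=\big\langle \mathbf c\wedge\tfrac1d\mathbf 1,\ ({\wedge^2}A_w)(m(a)\wedge\mathbf 1)\big\rangle .$$

The second expression gives $|\Delta|\le C_2\|{\wedge^2}A_w\|$. The first gives $|\Delta|\le p_y(w)g(w)\le d\,g(w)^2$. Taking the geometric mean, for $p_y(w)>0$ we obtain

$$p_y(w)\,|p(a\mid yw)-g(a\mid w)|=\frac{|\Delta|}{g(w)}\le\sqrt{C_2d}\;\|{\wedge^2}A_w\|^{1/2}.$$

Summing over $a$ and $w$ finishes the proof. ∎

### B.2 Arithmetic with Soft Attention

Through Section B.5, exponents of $t$ are absolute constants. Constants hidden in $O(\cdot)$ and thresholds for "large $t$" may depend on $p$, but not on the input string.

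A **quantity** $f$ assigns a real number $f_t$ to each input $y_0\cdots y_t$, with $|f_t|\le t^C$ for large $t$. We call $f$ **available** if, for every $c$, some transformer has a coordinate $\tilde f_t=f_t+O(t^{-c})$. A matrix is available if its entries are. There are finitely many inputs of each length, so quantities need only be specified for large $t$.

Let $\beta$ be the least power of two for which

$$b=2^\beta\ge\max(2d,\ 2|\Sigma|+3).$$

Identify $\underline\Sigma$ with the digits $1,\dots,|\Sigma|+1$, and define the **history number**

$$h_t=\sum_{j\le t}y_j\,b^{\,j-t-1}\in(0,\tfrac12).$$

**Lemma B.3.** *Let $z,f,u,v$ be available. The following are available, provided the stated conditions hold for large $t$.*

*(a) Linear combinations, products, and ReLUs of available quantities.*

*(b) $\lfloor z_t\rfloor$, if $0\le z_t<t+1$ and $z_t$ is at distance at least $t^{-C}$ from every integer.*

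*(c) $\sum_{j=u_t}^{v_t}f_j$, if $u_t$ and $v_t$ are integers with $t^{1/4}\le u_t\le v_t\le t$.*

*(d) $\log z_t$ if $z_t\ge t^{-C}$, and $e^{z_t}$ if $e^{z_t}\le t^C$.*

*(e) The history number $h_t$.*

*To achieve error $O(t^{-c})$, each operation needs inputs with error $O(t^{-c'})$. The exponent $c'$ and the numbers of added layers, heads, and coordinates depend only on $c$ and the exponents in the hypotheses.*

*Proof.* We may take all exponents $C$ to be positive integers.

(a) The feed-forward map computes these operations exactly, using the constant coordinate and the identity $xx'=\mathrm{ReLU}(x)x'-\mathrm{ReLU}(-x)x'$. Input errors grow by at most a polynomial factor.

Three consequences will be used below.

- A head can use as its score any polynomial in the coordinates at positions $t$ and $j$.
- Uniform attention followed by multiplication by $t+1$ gives the exact prefix sum of any coordinate. Uniform attention to $[j=0]=\mathrm{ReLU}(1-j)$ gives $1/(t+1)$. So $H_t=\sum_{j\le t}1/(j+1)=\log t+\gamma+O(1/t)$ is computed exactly, where $\gamma$ is Euler's constant.
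- Positions scoring at least $t$ below the maximum receive total weight at most $(t+1)e^{-t}$. All coordinates are polynomially bounded, so these positions contribute less than any inverse power of $t$.

(b) Use the score $-t^{C+1}(j-\tilde z_t+\frac12)^2$ and the value $j$. If $|\tilde z_t-z_t|\le t^{-C}/2$, then position $\lfloor z_t\rfloor$ leads all others by at least $t$.

(c) Compute the exact prefix sums $S_j=\sum_{i\le j}\tilde f_i$. Once $|\tilde v_t-v_t|\le1/4$, the score $-2t(j-\tilde v_t)^2$ selects position $v_t$ with a lead of at least $t$. Read $S_{v_t}$ in this way, read $S_{u_t-1}$ likewise, and subtract. The errors made at positions before $u_t$ cancel exactly. The remaining ones total $\sum_{j=u_t}^{v_t}O(j^{-c'})=O(t^{1-c'/4})$.

(d) We first compute $e^{-z}$ for $z\ge0$. Use the score $-(\tilde z_t+1)j$ and the value $e\cdot[j\ge1]$. For large $t$, we have $\theta=e^{-\tilde z_t-1}\le1/2$, and the output is

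$$e\,\frac{\theta-\theta^{t+1}}{1-\theta^{t+1}}=e^{-\tilde z_t}+O(2^{-t}).\tag{3}$$

For the logarithm, write $\log z=\log(zt^{C+1})-\log t^{C+1}$. After enlarging $C$, we may therefore assume $2\le z_t\le t^C$. Put $M=4(C+1)$ and

$$\xi=\tilde z_t^{1/M}t^{1/2}\in[t^{1/2},t^{3/4}].$$

Use the polynomial score $-t\,(j^M-\tilde z_tt^{M/2})^2$ and the value $MH_j$. Every position other than $\lfloor\xi\rfloor$ and $\lceil\xi\rceil$ trails one of these two by at least $t$. The output is therefore

$$M(\log\xi+\gamma)+O(t^{-1/2})=\log\tilde z_t+\tfrac M2\log t+M\gamma+O(t^{-1/2}).$$

Subtracting the output of the same head on input $1$ leaves a coordinate $\ell=\log\tilde z_t+O(t^{-1/2})$, which is positive for large $t$.

We refine this estimate. By (3), we can compute $\zeta=\tilde z_te^{-\ell}-1$ with exponentially small error. We have $\zeta=O(t^{-1/2})$ and $\log\tilde z_t=\ell+\log(1+\zeta)$. The first $\lceil2c\rceil$ terms of the Taylor series of $\log(1+\zeta)$ give error $O(t^{-c})$.

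Finally, if $e^z\le t^C$, then $e^z=t^Ce^{-(C\log t-z)}$, and (3) applies.

(e) The score $j\log b$ and the value $y_j/(b-1)$ give the output $h_t/(1-b^{-t-1})$. ∎

We will use the following derived operations.

- Absolute values and comparisons of integers follow from (a). For example, $[u\le v]=\mathrm{ReLU}(v-u+1)-\mathrm{ReLU}(v-u)$.
- Division by a quantity that is at least $t^{-C}$ follows from (d). So do polynomially bounded powers of a fixed base.
- For integers $0\le u\le t$ and $1\le v\le t$, the identities $\lfloor u/v\rfloor=\lfloor(u+\frac12)/v\rfloor$ and $\lfloor\log_2v\rfloor=\lfloor\log_2(v+\frac12)\rfloor$ let us apply (b). This gives quotients, remainders, and digits.

Sometimes a step is needed only at positions marked by an available indicator. At other positions we give it admissible dummy arguments, such as $u_t=v_t=t$ in (c), and multiply the result by the indicator.

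### B.3 Multiplying Matrices across Positions

A **workspace** of order $n\ge1$ starting at $u$ is the interval of $n(2d)^{n+1}$ positions beginning at $u$. We require $n(2d)^{n+1}\le u$.

**Lemma B.4.** *Fix a family of disjoint workspaces. Attach to each workspace matrices $M_0,\dots,M_{n-1}\in[-1,1]^{d\times d}$, which may depend on the symbols before its start. Suppose that the indicator of lying in a workspace is available. Suppose also that $u$, $n$, and $M_{(t-u)\bmod n}$ are available at the positions $t$ inside workspaces. Then there is an available matrix $\Omega$ whose sum over each workspace is $M_0\cdots M_{n-1}$.*

*Proof.* We first remove signs and zeros. Let $U=\mathbf 1\mathbf 1^\top$ and

$$M^+=\begin{pmatrix}M+2U&2U\\2U&M+2U\end{pmatrix},$$

whose entries lie in $[1,3]$. Let $\Phi$ be the linear map that subtracts the top-right block of a matrix from its top-left block. Matrices of the form $\left(\begin{smallmatrix}X&Y\\Y&X\end{smallmatrix}\right)$ are closed under multiplication, and $\Phi$ is multiplicative on them. Hence $M_0\cdots M_{n-1}=\Phi(M_0^+\cdots M_{n-1}^+)$.

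Number the rows and columns from $0$ to $2d-1$, and let $J_i$ be digit $i$ of $J$ in base $2d$. Expanding the product over paths gives

$$M_0\cdots M_{n-1}=\sum_{0\le J<(2d)^{n+1}}\exp\Big(\sum_{i<n}\log M_i^+(J_i,J_{i+1})\Big)\,\Phi\big(\mathbf e_{J_0}\mathbf e_{J_n}^\top\big).\tag{4}$$

A position $t$ in the workspace writes $t-u=Jn+i$ with $0\le i<n$. It extracts the digits $J_0,J_i,J_{i+1},J_n$. It selects the entry $M_i^+(J_i,J_{i+1})$ using indicators and takes its logarithm.

If $i=n-1$, the position sums these logarithms over $[t-n+1,t]$ by Lemma B.3(c). It then exponentiates the sum, which is allowed because $3^n\le u^2\le t^2$. It can thus set $\Omega_t$ to the $J$th summand of (4). At all other positions, set $\Omega_t=0$. ∎

### B.4 The Product over a Growing Window

Define

$$N_\lambda=2^{2^\lambda},\qquad r_\lambda=\frac{2^\lambda}{8\beta},\qquad k_\lambda=\Big\lfloor\frac{\lambda}{2\beta}\Big\rfloor .$$

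**Epoch** $\lambda$ is the interval $[N_\lambda,N_{\lambda+1})$. We consider only large $\lambda$. Then $r_\lambda$ is a power of two that divides $N_\lambda$, and

$$b^{r_\lambda}=N_\lambda^{1/8},\qquad k_\lambda(2d)^{k_\lambda+1}\le\lambda\, b\,2^{\lambda/2}\le r_\lambda .\tag{5}$$

Position $t$ lies in epoch $\lambda(t)=\lfloor\log_2\lfloor\log_2t\rfloor\rfloor$. This number is available, as are the values of $N$, $r$, and $k$ for this epoch and its neighbors.

For a string $w$, put

$$\nu(w)=\|A_w\|_1+b^{-|w|},\qquad \hat A_w=A_w/\nu(w)\in[-1,1]^{d\times d}.$$

**Lemma B.5.** *Let $v_t$ and $n_t$ be available integers with $t/2\le v_t\le t$ and $1\le n_t\le r_{\lambda(t)}$. Let $w$ be the segment of length $n_t$ ending at position $v_t$. Then $\hat A_w$ is available.*

*Proof.* Set $A_a=I$ for every base-$b$ digit $a$ that is not a symbol, including $a=0$.

*Building the table.* Fix $\lambda$ and write $r=r_\lambda$ and $S=r(2d)^{r+1}\le b^{3r}$. For each $0\le V<b^r$, place a workspace of order $r$ at $N_{\lambda-1}+VS$. Attach to it the matrices $A_{V_0},\dots,A_{V_{r-1}}$, where $V=\sum_iV_ib^i$ is the base-$b$ expansion.

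These workspaces occupy at most $b^{4r}=N_{\lambda-1}$ positions, so they lie within epoch $\lambda-1$. From its index alone, a position in that epoch can decide whether it lies in one of them. It finds $V$ and its offset by division, extracts the required digit of $V$, and selects the corresponding matrix. Lemma B.4 therefore gives an available $\Omega$ whose sum over workspace $V$ is $A_{V_0}\cdots A_{V_{r-1}}$.

*Reading the table.* Position $t$ in epoch $\lambda$ reads $h_v$ by Lemma B.3(c) and computes

$$V=\lfloor b^nh_v+\tfrac14\rfloor=\sum_{i<n}y_{v-n+1+i}\,b^i .$$

The fractional part of $b^nh_v$ lies in $[0,\frac12)$, so Lemma B.3(b) applies. The higher digits of $V$ are zero and contribute identity matrices.

Workspace $V$ ends before $t$ and begins at or after $N_{\lambda-1}=N_{\lambda+1}^{1/4}>t^{1/4}$. Summing $\Omega$ over it gives $A_w$ by Lemma B.3(c). Finally, $t^{-1/8}\le\nu(w)\le t$, so we may divide by $\nu(w)$. ∎

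**Lemma B.6.** *For each large $t$, there is a window of $\Theta(\log t\log\log t)$ positions ending at $t$, cut into $s=O(\log\log t)$ consecutive segments. The window and the cuts depend only on $t$. If the segments contain $w_1,\dots,w_s$, then*

$$G_t=\hat A_{w_1}\cdots\hat A_{w_s}$$

*is available.*

*Proof.* Divide epoch $\lambda$ into **blocks** of $r=r_\lambda$ consecutive positions, and write $k=k_\lambda$. At the start $u$ of each block, place a workspace of order $k$. By (5), it fits inside the block.

For $0\le i<k$, attach the matrix $M_i=\hat A_w$, where $w$ occupies the positions

$$[\,u-(k-i)r,\ u-(k-i-1)r\,).$$

Each position in the workspace obtains its matrix from Lemma B.5. Apply Lemma B.4 again, on fresh coordinates. Summing the resulting quantity over this workspace gives the product for the $k$ segments that precede the block.

Now let $t$ lie in the block starting at $u=r\lfloor t/r\rfloor$. The preceding block has parameters $r'=r_{\lambda(u-1)}$ and $k'=k_{\lambda(u-1)}$, and starts at $u'=u-r'$. Position $t$ multiplies three matrices, in this order:

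1. the sum over the workspace at $u'$, from Lemma B.3(c);
2. the matrix $\hat A$ of the segment $[u',u)$, from Lemma B.5;
3. the matrix $\hat A$ of the segment $[u,t]$, from Lemma B.5.

This gives $G_t$ for the window $[u'-k'r',t]$, with $s=k'+2$. The window's length lies between $k'r'$ and $(k+2)r$, and both are $\Theta(\log t\log\log t)$. The entries of $G_t$ are at most $d^s=t^{o(1)}$ in absolute value. ∎

### B.5 Proof of Theorem 3.1

**The network.** For $a\in\Sigma$, define

$$Z_t(a)=\mathrm{ReLU}\big(\tfrac1d\mathbf 1^\top G_tA_a\mathbf 1\big)+t^{-4}.$$

For large $t$, this lies in $[t^{-4},t]$, so $\log Z_t(a)$ is available. Take a transformer whose logits equal $\log Z_t(a)+O(t^{-2})$.

The whole construction is a circuit of operations from Lemma B.3. It has $\mathrm{poly}(d,|\Sigma|)$ operations. Its depth is an absolute constant, because selecting a matrix entry or multiplying two matrices takes a constant number of rounds of products and linear combinations.

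All exponents in the hypotheses are absolute. Working backward from the output therefore assigns an absolute accuracy exponent to each operation. Operations at the same level run in parallel on disjoint coordinates. This gives an absolute number $L$ of layers and $\mathrm{poly}(d,|\Sigma|)$ parameters.

**The window predictor.** Fix $P$ and a large position $t\ge P-1$. Let $Y\sim p$ be the text up to position $t$, excluding the padding. Let $W=w_1\cdots w_s$ be the contents of the window and $n$ its length. We claim that

$$\Pr[W=w]\le d\,g(w),\qquad \mathbb E\|p(\cdot\mid Y)-g(\cdot\mid W)\|_1\le C\rho^n ,\tag{6}$$

where $g(a\mid W)=g(Wa)/g(W)$.

If the window contains no BOS, condition on the text $y$ before it. Then $W$ has law $p_y$, and (6) follows from Lemmas B.1 and B.2. Otherwise $W=\mathrm{BOS}^kY$ for some $k\ge1$. In that case $g(W)=p(Y)$ and $g(\cdot\mid W)=p(\cdot\mid Y)$, so (6) holds again.

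Since $n/\log t\to\infty$, we have $\rho^n=O(t^{-3})$.

**The effect of the term $t^{-4}$.** Let $\sigma(W)=\prod_i\nu(w_i)$, so that $Z_t(a)=g(Wa)/\sigma(W)+t^{-4}$. The distribution $q^\circ$ proportional to $Z_t$ is a mixture of $g(\cdot\mid W)$ and the uniform distribution. Hence

$$\|q^\circ-g(\cdot\mid W)\|_1\le2|\Sigma|\,t^{-4}\,\frac{\sigma(W)}{g(W)}.$$

Consider all ways of filling the non-padding positions of one segment with symbols of $\Sigma$. Over these fillings, $g$ sums to $1$ and $b^{-|w|}$ sums to at most $1$. By Lemma B.1(3), $\nu$ sums to at most $d^2+1$. Together with (6), this gives

$$\mathbb E\,\frac{\sigma(W)}{g(W)}\le d\sum_w\sigma(w)\le d\,(d^2+1)^s=t^{o(1)}.$$

It follows that $\mathbb E\|p(\cdot\mid Y)-q^\circ\|_1=O(t^{-3})$.

**Passing to divergence.** For probability vectors $\alpha$ and $\alpha'$ with $\min_a\alpha'_a\ge\eta$,

$$\mathrm{KL}(\alpha\,\|\,\alpha')=\sum_a\Big(\alpha_a\log\frac{\alpha_a}{\alpha'_a}-\alpha_a+\alpha'_a\Big)\le\big(1+\log\tfrac1\eta\big)\|\alpha-\alpha'\|_1 .$$

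Indeed, a summand is at most $\alpha'_a-\alpha_a$ if $\alpha_a\le\alpha'_a$, and at most $(\alpha_a-\alpha'_a)\log(\alpha_a/\alpha'_a)$ otherwise.

Since $q^\circ(a)\ge t^{-5}/|\Sigma|$, the expected divergence of $q^\circ$ is $O(t^{-3}\log t)$. The transformer's log-probabilities differ from those of $q^\circ$ by $O(t^{-2})$. Therefore

$$\mathbb E\,\mathrm{KL}\big(p(\cdot\mid Y)\,\|\,q_P(\cdot\mid Y)\big)\le\frac{C'}{(t+1)^2},\tag{7}$$

with $C'$ independent of $P$. When the window contains no BOS, the argument proves (7) conditionally on the text before the window. This is the statement about prompts in Section 3.

At small positions there are only finitely many inputs, and all logits are finite. After enlarging $C'$, inequality (7) thus holds for every $t\ge P-1$. Summing over these positions gives $\mathrm{KL}(p\,\|\,q_P)\le2C'/P$. ∎

### B.6 Proof of Corollary 3.2

The head in Lemma B.3(e) lets us compute $t+h_t/(1-b^{-t-1})$ exactly. This number lies in $(t,t+1)$ and determines the input. Fix $t_0$. Any assignment of logits to the finitely many inputs with $t<t_0$ extends to a continuous piecewise linear function of this number, which one feed-forward map can compute. A second map uses $[t<t_0]$ to choose between these logits and the original ones.

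Take $P=1$. For $t<t_0$, assign the distribution $(1-\eta)p(\cdot\mid y)+\eta/|\Sigma|$ to each $y$ with $p(y)>0$. These positions contribute at most $-t_0\log(1-\eta)$ to the divergence.

For (a), keep the logits of Theorem 3.1 at $t\ge t_0$. By (7), they contribute $O(1/t_0)$.

For (b), predict uniformly at $t\ge t_0$. Only prefixes without EOS count, so these positions contribute at most $\log|\Sigma|\sum_{t\ge t_0}\Pr[\text{length}\ge t]$. This tends to zero because the expected length is finite.

In both cases, choose $t_0$ large and then $\eta$ small. ∎

## C Proofs: Precision and Fading Memory

**Lemma C.1.** *Fix an architecture and a constant $k$. Consider at most $T+k$ positions, with weights and initial coordinates bounded by $T^k$ in absolute value. There is a constant $C$ such that, for large $T$, all coordinates and scores are bounded by $T^C$. Moreover, perturbing every weight, initial coordinate, and sublayer output by at most $\eta\le T^{-C}$ changes each log-probability by at most $T^C\eta$.*

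*Proof.* The network is a composition of boundedly many fixed-degree polynomial maps, ReLUs, and softmax averages. An average is bounded by its values, so all magnitudes are polynomial in $T$ by induction.

On a polynomially bounded domain, each of these maps has a polynomial Lipschitz constant in the maximum norm. For attention, this follows from

$$\|\mathrm{softmax}(\mathbf s)-\mathrm{softmax}(\mathbf s')\|_1\le2\|\mathbf s-\mathbf s'\|_\infty .$$

The final log-softmax is $2$-Lipschitz. Composing these bounds proves the claim. ∎

**Proof of Proposition 5.1.** Apply Lemma C.1 with $\eta=T^{-C-2}$. Each of the $T$ predictions changes its log-loss by at most $T^{-2}$. ∎

**Proof of Theorem 4.1.** Let $\kappa\in(0,1/4]$ be small and put $\rho=1-\kappa$. Draw independent uniform signs $\chi(w)$ for all nonempty binary strings $w$. Define

$$p(1\mid y)=\frac12+\kappa^2\sum_{n=1}^{|y|}\rho^n\,\chi(\text{the last $n$ symbols of }y).$$

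All conditionals are within $\kappa$ of $1/2$. Strings that share their last $n$ symbols have conditionals within $2\kappa\rho^n\le\rho^n$ of each other. This proves item 1.

*A finite cover.* Let $\mathcal T_k$ contain the transformer LMs whose depth, dimensions, number of heads, padding length, and absolute weights are at most $k$, and whose positional entries at position $j$ are bounded by $k(j+1)^k$. Every transformer in the theorem belongs to some $\mathcal T_k$.

On texts shorter than $T$, a member of $\mathcal T_k$ is specified by one of finitely many architectures and $O_k(T)$ polynomially bounded reals. By Lemma C.1, there is a set $\mathcal N$ of $\exp(O_k(T\log T))$ predictors that approximates every member of $\mathcal T_k$ to within $T^{-2}$ on all such texts.

*Every predictor errs often.* Let $n=\lceil2\log_2T\rceil$. Fix $q\in\mathcal N$ and a string $y$ with $|y|<T-n$. Condition on the signs of all strings whose length is not $n$. For each $w\in\{0,1\}^n$, the probability $p(1\mid yw)$ is now a constant plus $\kappa^2\rho^n\chi(w)$. Hence the $2^n$ events

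$$|p(1\mid yw)-q(1\mid yw)|\ge\kappa^2\rho^n$$

are independent, and each has probability at least $1/2$. By Hoeffding's inequality, at least a quarter of them occur, except with probability $e^{-2^n/8}\le e^{-T^2/8}$.

The union bound over $q$ and $y$ is $2^T|\mathcal N|e^{-T^2/8}$, which is summable in $T$. By the Borel–Cantelli lemma, we can fix the signs so that, for every $k$ and all large $T$, the conclusion holds for all $q$ and $y$.

*Summing the errors.* Since $\rho\ge3/4$, we have $T^{-2}\le\kappa^2\rho^n/2$ for large $T$. Every member of $\mathcal T_k$ therefore errs by at least $\kappa^2\rho^n/2$ on a quarter of the continuations $w$ of each $y$. Each continuation has $p(w\mid y)\ge(\frac12-\kappa)^n$. By Pinsker's inequality, each prefix length from $n$ to $T-1$ contributes at least

$$\frac{2^n}{4}\Big(\frac12-\kappa\Big)^n\cdot2\Big(\frac{\kappa^2\rho^n}{2}\Big)^2=\frac{\kappa^4}{8}\big((1-2\kappa)(1-\kappa)^2\big)^n$$

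to $\mathrm{KL}_T$. If $\kappa$ is small enough in terms of $\delta$, this is $\Omega(T^{-\delta/2})$. Summing over the $T-n$ lengths gives $\mathrm{KL}_T\ge T^{1-\delta}$ for all large $T$. ∎
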